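# A Short Proof by Rearrangement of a Concentration Inequality for Functions of Heavy-Tailed Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2024a) state a bounded difference inequality for heavy-tailed variables, whose bound is an exponential term plus a truncation term. We give a short, self-contained argument based on induction, rearrangement and Jensen's inequality. Under their hypotheses it yields their exponential term and their threshold exactly. **In full generality it falls short of their statement by one constant: the truncation term is multiplied by $2/\sqrt e<1.214$.** We remove this factor when the truncation term is small, and whenever the variance parameter is estimated by integrating the tail bound. We also show that a step of the original entropy proof is invalid.

## 1. Introduction

The bounded difference inequality (McDiarmid, 1998) controls a function of independent variables through the effect of each coordinate. Kontorovich (2014) and Maurer and Pontil (2021) allow these effects to be sub-Gaussian or sub-exponential. For heavier tails, the classical treatment of sums is truncation (Fuk & Nagaev, 1971). Bakhshizadeh et al. (2023) optimized its parameters, and Theorem 3.1 of Li and Liu (2024a) asserts the resulting bound for general functions.

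Truncation is harder for general functions, because the values of $X_k$ that cause a large change depend on the other coordinates. Warnke (2016) discusses this kind of obstacle. Moment assumptions avoid it, since they survive averaging over those coordinates (Li & Liu, 2024b; Mollenhauer & Fiedler, 2025). Eshima et al. (2026) instead treat functions that are bounded above. These results have different hypotheses and bounds. The proof of Li and Liu (2024a) does not overcome the obstacle, as Section 3.1 shows, and we know of no other proof of their theorem.

Our approach is to cap the function at the level of interest and then sort its values along each coordinate line. Sorting moves all the exceptional sets to one interval, and the cap limits what that interval can contribute. No entropy inequality, tilted measure or correlation inequality is needed.

The sorting lemma is the classical comonotone bound (Meilijson & Nádas, 1979), which we reprove. Running an induction through a well-shaped majorant is in the spirit of Bentkus (2004) and Pinelis (2006). The final choice of parameters is that of Bakhshizadeh et al. (2023).

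Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent components in a measurable space $\mathcal X$. Let $f:\mathcal X^n\to\mathbb R$ be measurable, with $f(X)$ and its one-coordinate sections integrable. Write $z_+=\max(z,0)$ and
$$K=2/\sqrt e .$$

**Definition 2.1.** For $x\in\mathcal X^n$, the $k$-th centered conditional version of $f$ is
$$f_k(X)(x)=f(x_1,\dots,X_k,\dots,x_n)-\mathbb E f(x_1,\dots,X_k,\dots,x_n).$$

**Definition 2.2.** A continuous increasing function $h\ge0$ *captures the right tail* of $Y$ if $\mathbb P(Y>z)\le e^{-h(z)}$ for all $z>0$.

Put $g_\lambda(z)=z^2e^{\lambda z_+}$. This function increases as $z$ moves away from $0$ in either direction, and Taylor's formula gives
$$e^{\lambda z}\le 1+\lambda z+\tfrac12\lambda^2g_\lambda(z)\qquad(\lambda\ge0,\ z\in\mathbb R).\tag{1}$$

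For $\eta\in(0,1]$, $\tau>0$ and $\beta=\eta h(\tau)/\tau$, the parameters of Li and Liu are
$$\Lambda(\tau,\eta)=\sup_{k,x}\mathbb E\big[g_\beta(f_k(X)(x))\,\mathbb I(f_k(X)(x)\le\tau)\big],$$
$$t(\eta)=\sup\{t>0:\ t^2\le\eta h(t)\,n\Lambda(t,\eta)\},$$
with $\sup\emptyset=0$. We take $0<\Lambda<\infty$ and $t(\eta)<\infty$, so that the bounds below are defined.

## 3. Results

### 3.1. Main Results

**Theorem 3.1.** *Let $h$ capture the right tail of $f_k(X)(x)$ for every $k$ and $x$, and let $t>0$.*

*(1) If $t\ge t(\eta)$, then $c_t:=1-\eta h(t)n\Lambda(t,\eta)/(2t^2)\ge\frac12$ and*
$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le \exp(-c_t\eta h(t))+Kn\exp(-h(t)).$$

*(2) If $t<t(\eta)$, then*
$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le \exp\Big(-\frac{t^2}{2n\Lambda(t(\eta),\eta)}\Big)+Kn\exp\Big(-\frac{t(\eta)^2}{\eta n\Lambda(t(\eta),\eta)}\Big).$$

Three remarks relate this to the original theorem.

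(1) The statement of Li and Liu is this one with $1$ in place of $K$.

(2) Their proof introduces the event $B=\{\exists k:\ f_k(X)(x)>\tau\}$ without quantifying $x$. It then uses
$$\mathbb P(B)\le ne^{-h(\tau)},\qquad \mathbb P\big(f(X)-\mathbb Ef(X)>t,\ B^c\big)\le e^{n\beta^2\Lambda(\tau,\eta)/2-\beta t}.$$

If $B$ means "for some $x$", the first inequality fails. Take $n\ge2$, $X_i$ uniform on $\mathbb Z_m$, $f(x)=\mathbb I(\sum_i x_i=0)$ and $\tau=\frac12$. For large $m$ we have $\mathbb P(B)=1$, although each $f_k(X)(x)$ is positive only with probability $1/m$.

If $B$ is evaluated at $x=X$, the second inequality fails. Take $X_i$ Bernoulli with mean $q=1/(2n)$, $f(x)=\max_ix_i$, $h(z)=\log n+z\log2$, $\eta=1$ and $t=\tau=\frac12$. For $n\ge2$ we have $\Lambda\le q^2$ and $\beta=\log(2n^2)$, so the right side tends to $0$. Now suppose that at least two coordinates equal $1$. Then every $f_k(X)(X)$ vanishes, while $f(X)-\mathbb Ef(X)=(1-q)^n>\frac12$. The probability of this event tends to $1-\frac32e^{-1/2}>0.09$.

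These examples refute the step, not the theorem.

(3) Suppose the tail assumption is read in the stronger, simultaneous sense: outside an event of probability at most $e^{-h(\tau)}$ depending only on $X_k$, we have $f_k(X)(x)\le\tau$ for all $x$. Then the standard martingale argument gives the coefficient $1$. Indeed, put $Y_k=f_k(X)(X)$ and
$$D_k=\mathbb E[Y_k\mathbb I(Y_k\le\tau)\mid X_1,\dots,X_k].$$
Outside the $n$ exceptional events, $f(X)-\mathbb Ef(X)=\sum_kD_k$. For $0<\lambda\le\beta$, Jensen's inequality and (1) give $\mathbb E[e^{\lambda D_k}\mid X_1,\dots,X_{k-1}]\le e^{\lambda^2\Lambda/2}$. Markov's inequality then yields (5) below with $1$ in place of $K$. Theorem 3.1 does not assume this stronger reading.

### 3.2. Refined Results

The same argument recovers the exact constant in two further situations. Let $\sigma_-^2=\sup_{k,x}\mathbb E[\min(f_k(X)(x),0)^2]$.

**Theorem 3.2.** *Theorem 3.1 holds with $1$ in place of $K$ in each of the following cases.*

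*(i) $\log n\le(1-\eta)\,h(\max\{t,t(\eta)\})$.*

*(ii) The parameter $\Lambda$ is replaced throughout, including in $t(\eta)$, by a function $\bar\Lambda$ that is continuous in $\tau$ and satisfies*
$$\bar\Lambda(\tau,\eta)\ge\sigma_-^2+\int_0^\tau e^{-h(z)}(2z+\beta z^2)e^{\beta z}\,dz .$$

Case (ii) places no further restriction on $h$, $n$, $t$ or $\eta$. Its integral is the one that Li and Liu estimate for sub-exponential, sub-Weibull and polynomial tails, in their Theorems 3.3, 3.5 and 3.7.

## 4. Conclusion

Capping and rearranging reduce the inequality to a one-dimensional Taylor estimate. This gives both regimes with the original exponents, and with the original coefficient in the cases listed above. Whether the coefficient $1$ holds in all remaining cases is neither proved nor refuted here.

## A. Proofs of Section 3

### A.1. Two elementary tools

A monotone rearrangement of a random variable is a monotone function on $(0,1)$ with the same distribution under Lebesgue measure. We use quantile functions, which depend measurably on parameters.

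**Lemma A.1.** *Let $0<p<1$ and $\lambda>0$. Suppose $\mathbb P(Y>\tau)\le p$ and $\mathbb E[g_\lambda(Y)\mathbb I(Y\le\tau)]\le v$. For $b\in\mathbb R$, let $u^*$ be the nondecreasing rearrangement of $(b-Y)_+$, and let $m$ be its mean. Then*
$$\int_p^1e^{\lambda(m-u^*(s))}ds\le e^{\lambda^2v/2-p}.$$

*Proof.* Let $Y^*$ be the nonincreasing rearrangement of $Y$. Then $u^*=(b-Y^*)_+$ almost everywhere, and $Y^*\le\tau$ on $(p,1)$. Put
$$y_0=\min(0,Y^*(p)),\qquad r=(b-y_0)_+,\qquad Z=r-(b-Y^*)_+ .$$
The value $Z$ always lies between $0$ and $Y^*-y_0$. Hence $Z\ge0$ on $(0,p)$, which gives $\int_p^1Z\le r-m$. On $(p,1)$, the value $Z$ lies between $0$ and $Y^*$, because either $y_0=0$ or $Y^*\le y_0<0$ there. So $\int_p^1g_\lambda(Z)\le v$, and (1) gives
$$\int_p^1e^{\lambda Z}\le1-p+\lambda(r-m)+\tfrac12\lambda^2v\le e^{-p+\lambda(r-m)+\lambda^2v/2}.$$
Multiply by $e^{\lambda(m-r)}$. ∎

**Lemma A.2** (comonotone bound). *Let $\xi$ and $y$ be independent, and let $u(\xi,y)\ge0$ be integrable. For fixed $y$, let $u^*(\cdot,y)$ be the nondecreasing rearrangement of $u(\xi,y)$. If $\Phi$ is convex and $C^1$ on $[0,\infty)$ and decreases to $0$, then*
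$$\mathbb E_\xi\,\Phi\big(\mathbb E_yu(\xi,y)\big)\le\int_0^1\Phi\big(\mathbb E_yu^*(s,y)\big)\,ds .$$

*Proof.* Since $\Phi(r)=\int_0^\infty(c-r)_+\,d\Phi'(c)$, it suffices to treat the functions $(c-r)_+$. Let $A$ be the event $\mathbb E_yu(\xi,y)<c$, and let $\alpha=\mathbb P(A)$. For each $y$ we have $\mathbb E_\xi[u\,\mathbb I_A]\ge\int_0^\alpha u^*(s,y)\,ds$, since the right side integrates the smallest values. Therefore
$$\mathbb E_\xi(c-\mathbb E_yu)_+=c\alpha-\mathbb E_y\mathbb E_\xi[u\,\mathbb I_A]\le\int_0^\alpha(c-\mathbb E_yu^*)\,ds\le\int_0^1(c-\mathbb E_yu^*)_+\,ds.\qquad∎$$

### A.2. Proof of Theorem 3.1

Let $0<p<1$ and $\lambda,v>0$, and suppose that every $Y=f_k(X)(x)$ satisfies the hypotheses of Lemma A.1. We claim that for every $a\in\mathbb R$, the variable $u=(a-f(X))_+$ satisfies
$$\mathbb Ee^{-\lambda u}\le Knp+\exp\big(-\lambda\mathbb Eu+\tfrac12n\lambda^2v-np\big).\tag{2}$$

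We use induction on $n$, for all $\lambda$ at once. For $n=0$, (2) is an equality. For $n\ge1$, put
$$y=(X_2,\dots,X_n),\qquad U=\mathbb E_yu,\qquad w=(n-1)v .$$
The hypotheses persist when $X_1$ is fixed, and also when $\lambda$ is lowered to any $\nu\in(0,\lambda]$. Since $e^{-\lambda u}\le e^{-\nu u}$, the induction hypothesis gives, almost surely,
$$\mathbb E_ye^{-\lambda u}\le K(n-1)p+e^{-(n-1)p}\,\Gamma(U),\qquad \Gamma(r)=\inf_{0<\nu\le\lambda}e^{-\nu r+\nu^2w/2}.\tag{3}$$

The function $\Gamma$ equals $e^{-r^2/(2w)}$ for $0\le r<\lambda w$ and $e^{-\lambda r+\lambda^2w/2}$ for $r\ge\lambda w$. Put $\mu=\min(\lambda,w^{-1/2})$, with $\mu=\lambda$ if $w=0$, and put $r_0=\mu w$. Then $\Gamma$ is $C^1$, concave on $[0,r_0]$, and convex on $[r_0,\infty)$.

Replace $\Gamma$ on $[0,r_0]$ by its tangent at $r_0$, which is $\Gamma(r_0)(1+\mu(r_0-r))$, and call the result $\Phi$. This function is convex, and the tangent is at most $\Gamma(r_0)e^{\lambda(r_0-r)}$. Hence
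$$\Gamma(r)\le\Phi(r)\le e^{-\lambda r+\lambda^2w/2},\qquad \Phi(r)\le\Phi(0)=(1+\mu^2w)e^{-\mu^2w/2}\le K.\tag{4}$$

Apply Lemma A.2 with $\xi=X_1$. Bound $\Phi$ by $K$ for $s\le p$, and by the exponential in (4) for $s>p$. With $m(y)=\mathbb E_{X_1}u$, this gives
$$\begin{aligned}
\mathbb E\,\Gamma(U)&\le Kp+e^{\lambda^2w/2}\int_p^1e^{-\lambda\mathbb E_yu^*(s,y)}\,ds\\
&\le Kp+e^{\lambda^2w/2-\lambda\mathbb Eu}\;\mathbb E_y\int_p^1e^{\lambda(m(y)-u^*(s,y))}\,ds\\
&\le Kp+e^{-\lambda\mathbb Eu+n\lambda^2v/2-p}.
\end{aligned}$$
The second line is Jensen's inequality. The third is Lemma A.1 with $b=a-\mathbb E_{X_1}f(X_1,y)$. Taking expectations in (3) now proves (2).

Next take $a=\mathbb Ef(X)+t$, $p=e^{-h(\tau)}$ and $v=\Lambda(\tau,\eta)$. We may assume $p<1$, since otherwise the bounds are trivial. We have $\mathbb Eu\ge t$, and $u=0$ on the deviation event. So for $0<\lambda\le\beta$,
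$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le \exp\big(-\lambda t+\tfrac12n\lambda^2\Lambda(\tau,\eta)\big)+Kne^{-h(\tau)}.\tag{5}$$

It remains to choose $\tau$ and $\lambda$. For $\tau_1\le\tau_2$, with corresponding $\beta_1,\beta_2$, the definition of $\Lambda$ gives $\Lambda(\tau_1,\eta)\le e^{|\beta_1-\beta_2|\tau_1}\Lambda(\tau_2,\eta)$. If $t(\eta)>0$, approach it from above and also from within its defining set. Continuity of $h$ then yields
$$t(\eta)^2=\eta h(t(\eta))\,n\Lambda(t(\eta),\eta).\tag{6}$$

If $t\ge t(\eta)$, use (5) with $\tau=t$ and $\lambda=\beta$. The definition of $t(\eta)$ and (6) give $c_t\ge\frac12$, which proves part (1).

If $t<t(\eta)$, use (5) with $\tau=t(\eta)$ and $\lambda=t/(n\Lambda(\tau,\eta))$. By (6), $\lambda\le\beta$ and $h(\tau)=\tau^2/(\eta n\Lambda(\tau,\eta))$, which proves part (2). ∎

### A.3. Proof of Theorem 3.2

In case (ii), integrating the tail bound shows that $\Lambda\le\bar\Lambda$, and (6) holds for $\bar\Lambda$ by continuity. So Section A.2 applies with $v=\bar\Lambda(\tau,\eta)$.

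In both cases, keep the choices of $\tau,\lambda,p,v$ made there, and write
$$H=\eta h(\tau),\qquad T=\lambda t,\qquad \rho=np,\qquad C=e^{-T+n\lambda^2v/2}.$$
These choices satisfy $T\le H$ and $n\lambda v\le t$, so $e^{-T}\le C\le e^{-T/2}$. We must bound the deviation probability by $q:=\rho+C$.

We first check that
$$\rho\le e^{-T}\quad\text{or}\quad T\le1.\tag{7}$$
In case (i), $\rho\le e^{-H}\le e^{-T}$. In case (ii), monotonicity of $h$ gives $v\ge p\tau^2e^H$. Also $\tau^2\ge Hnv$, because $\tau\ge t(\eta)$. Thus $\rho\le e^{-H}/H$, and (7) follows whether $H\ge1$ or $H<1$.

Now choose $a$ in (2) so that $\mathbb Eu=t$, which is possible by continuity. Then $a\le\mathbb Ef(X)+t$, so the deviation probability is at most $N:=\mathbb P(u=0)<1$. Jensen's inequality on $\{u>0\}$ gives
$$\mathbb Ee^{-\lambda u}\ge N+(1-N)e^{-T/(1-N)},$$
and the right side is strictly increasing in $N$. Suppose that $N>q$. Then (2) implies
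$$0<(1-q)e^{-T/(1-q)}<(K-1)\rho-(1-e^{-\rho})C\le\rho\big[0.214-C(1-\rho/2)\big].\tag{8}$$

If $T\le1$, then $C\ge1/e$ and $\rho<1-C$. Hence $C(1-\rho/2)>C(1+C)/2>\frac14$, contradicting (8).

Otherwise $\rho\le e^{-T}\le C$, and positivity of the bracket in (8) forces $C<\frac14$. Since $z\log(1/z)$ increases on $(0,\frac14]$, we have
$$q\le2C,\qquad Tq\le Te^{-T}+TC\le3C\log(1/C).$$
Dividing (8) by $e^{-T}$ therefore gives
$$(1-2C)\,C^{3C/(1-2C)}<0.214-\tfrac78C .$$
Both sides decrease on $(0,\frac14]$, so their values at the endpoints give the following bounds.

| Range of $C$ | Left side is at least | Right side is at most |
|---|---|---|
| $(0,\frac18]$ | $3/(4\sqrt8)>0.26$ | $0.214$ |
| $[\frac18,\frac15]$ | $3/25=0.12$ | $0.105$ |
| $[\frac15,\frac14]$ | $1/16$ | $0.039$ |

Each row is a contradiction, so $N\le q$. ∎
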